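# Deflation-Inflation with Cutting Planes: The MAX CUT Relaxation in Nearly Cubic Time without Fast Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is given that solves the Goemans-Williamson relaxation of MAX CUT to accuracy $\epsilon$ in $n^3\,\mathrm{polylog}(n/\epsilon)$ exact real operations, without fast matrix multiplication. Up to logarithms, this is the cost of one Cholesky factorization. The previous exponent in classical arithmetic was $3.5$.

The same method approximates the maximum determinant completion of a unit-diagonal matrix with $m$ specified entries in $\tilde O(m^3)$ operations, given a positive lower bound on the least eigenvalue of some completion. It also minimizes, over a box, the largest eigenvalue of a normalized $m$-parameter affine family of symmetric $n\times n$ matrices, using $\tilde O(m+n)$ products of the data with vectors. For $m\le n$ and high accuracy, this count is optimal up to logarithms.

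One ingredient is an elementary deterministic cutting plane method with $\tilde O(m)$ oracle calls and $\tilde O(m^3)$ operations. Accuracy and conditioning enter all bounds polylogarithmically.

*Keywords:* Semidefinite programming, MAX CUT, maximum determinant completion, Kullback-Leibler distance, cutting plane method, matrix-vector complexity.

## 1 Introduction

A semidefinite program asks for a matrix $P\succeq0$ of order $n$ that minimizes $C\bullet P$ subject to $A_i\bullet P=b_i$, $i=1,\dots,m$. In the MAX CUT relaxation of Goemans and Williamson [10], the constraints fix the diagonal of $P$. In the maximum determinant completion problem they fix a set of entries, and the objective is $-\log\det P$.

Interior point methods [13, 20, 26] solve such problems to high accuracy in about $\sqrt n$ Newton steps. For MAX CUT, with classical matrix arithmetic, the total is $\tilde O(n^{3.5})$. In linear programming, Gonzaga [11] and Vaidya [24] removed the extra factor $\sqrt n$ by means of rank-one updates. That argument does not carry over, because a rank-one change in $P$ can make a full-rank change in the Newton matrix $P\circ P$ (the entrywise square).

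Gurvits and Yianilos [12] sought a method built from simpler steps. Their *deflation-inflation* operation, a form of Gaussian iterative proportional fitting [23], forces one marginal of a normal density to take a prescribed value. For a one-dimensional marginal it is a rank-one update, and a Pythagorean identity measures its progress exactly. Their global bound, however, is polynomial in $1/\epsilon$, as are those of later first-order methods [1, 18].

This paper shows that $\tilde O(m+n)$ steps of this simple kind suffice for high accuracy. There are three results.

1. **MAX CUT and completion.** The MAX CUT relaxation is solved in $\tilde O(n^3)$ classical operations. A maximum determinant completion with $m$ specified entries, including a unit diagonal, is approximated in $\tilde O(m^3)$, given a positive lower bound on the least eigenvalue of some completion. Both follow from theorem 3, which covers the constrained linear subspace programs of [12] under known conditioning bounds.

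2. **General constraints.** For symmetric matrices of norm at most one, $\lambda_{\max}(C+\sum y_iA_i)$ is minimized over $[-1,1]^m$ with $\tilde O(m+n)$ products of the data with vectors and $\tilde O((m+n)^3)$ further operations (theorem 4). The best earlier high-accuracy count we know is $\tilde O(mn)$, from a cutting plane method that solves an eigenvalue problem at every query. At high accuracy $\Omega(n)$ products are necessary [3].

3. **Cutting planes.** Suppose a convex subset of the unit ball in $\mathbb R^m$ contains a ball of known radius. A point of the set is found deterministically with $\tilde O(m)$ separation queries and $\tilde O(m^3)$ classical operations (corollary 1). Vaidya's method [25] takes $\tilde O(m^{\omega+1})$, where $\omega$ is the matrix multiplication exponent. The cubic bounds of [17, 19] use both randomization and fast matrix multiplication.

We count exact real operations, including square roots, logarithms and Gaussian samples. The first two results are randomized and hold with probability $1-p$. The symbol $\tilde O$ hides a fixed power of the logarithms of the dimensions, $1/\epsilon$, $1/p$, and the other bounds named in each statement.

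Fast matrix multiplication gives different bounds [15, 16, 22]. Since $\omega\le9/4$ [21], the interior point bound for MAX CUT becomes $n^{2.75+o(1)}$, and we do not improve that exponent. Our gains for semidefinite programming are in classical arithmetic and in the number of products. The latter does not depend on how matrices are multiplied.

The algorithm maintains a dual feasible matrix $K$, a preconditioner for $K$, and a cutting plane procedure. The procedure's query is used only as a *direction*, so we never test whether it is feasible. A few Gaussian samples then produce one of three outcomes:

- a deflation-inflation step that improves the preconditioner;
- a move along the direction that improves the objective;
- a cut that answers the query.

A single Kullback-Leibler potential bounds the number of the first two outcomes, and the cutting plane analysis bounds the third. Newton steps are needed only at the end, to recover a primal solution.

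Several ingredients are borrowed. The joint potential follows the alternating minimization outlook of Csiszár and Tusnády [7]. The trace and log-determinant measure of a preconditioner is that of Byrd and Nocedal [4], and Vladu [27] learns preconditioners by rank-one updates inside an interior point method. Our cutting plane procedure combines the metric of the second-order perceptron [5] with the multiplicative update of [6]. It is related to the rescaled perceptron methods [8, 9, 14], whose query bounds are larger.

## 2 The Basic Framework

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For an $n\times n$ matrix $X$ with positive eigenvalues, put

$$h(X)=\operatorname{tr}X-n-\log\det X\ \ge 0 .$$

This includes positive scalars, with $n=1$. For $P,K\succ0$, the number $h(PK)$ is twice the Kullback-Leibler distance from $N(0,P)$ to $N(0,K^{-1})$.

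**Proposition 1** *Let $X,Y\succ0$ and $E=X-I$. Then:*

*(a) $h(X)+h(Y)+(X-I)\bullet(Y-I)\ge0$;*

*(b) $h(X)\ge\|E\|_F^2/(2+2\|E\|)$, and $h(X)\le\|E\|_F^2$ if $\|E\|\le1/2$;*

*(c) $\|E\|_F\le2h(X)+1$ and $\operatorname{tr}X\le2h(X)+2n$.*

**proof:** The left side of (a) equals $h(XY)$. For (b), apply $h(1+e)=\int_0^e t(1+t)^{-1}dt$ to each eigenvalue of $E$. The first part of (c) follows from (b) and $r^2/(2+2r)\ge(r-1)/2$. The second follows from $\log x\le x/2$. $\square$

Let $C,A_1,\dots,A_m$ be symmetric, and define

$$A(y)=\sum_i y_iA_i,\qquad K(y)=C+A(y),\qquad f(y)=b^\top y-\log\det K(y).$$

The domain of $f$ is $\{y:K(y)\succ0\}$. A *product* is an evaluation of either $(\tau C+A(y))v\in\mathbb R^n$ or $(u^\top A_iv)_{i\le m}\in\mathbb R^m$, for arguments of our choice.

Suppose $f$ has a minimizer $y^*$, and write $\operatorname{gap}(y)=f(y)-f(y^*)$. Every $X\succ0$ with $A_i\bullet X=b_i$ for all $i$ satisfies

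$$h(XK(y))=f(y)+C\bullet X-\log\det X-n. \tag{1}$$

Since $h\ge0$, it follows that

$$\operatorname{gap}(y)\le h(XK(y)). \tag{2}$$

The matrix $X=K(y^*)^{-1}$ satisfies the constraints and gives equality in (2). Equation (1) also shows that $C\bullet X-\log\det X$ exceeds its constrained minimum by at most $h(XK(y))$.

The preconditioner is an invertible matrix $U$, and the potential is

$$\Psi(y,U)=f(y)+h(W),\qquad W=U^\top K(y)U .$$

The algorithm descends on $\Psi$ in both arguments. A move in $y$ must therefore pay for any harm it does to the preconditioner.

**Proposition 2** *Let $v$ be a unit vector and $\kappa=v^\top Wv$. Replacing $U$ by*

$$U\bigl(I+(\kappa^{-1/2}-1)vv^\top\bigr) \tag{3}$$

*decreases $\Psi$ by exactly $h(\kappa)$. The decrease is at least $1/144$ if $|\kappa-1|\ge1/8$.*

**proof:** The trace of $W$ changes by $1-\kappa$, and its determinant is divided by $\kappa$. The lower bound is proposition 1(b). $\square$

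This is the operation of [12], with its Pythagorean identity. It acts on the normal density with covariance $(UU^\top)^{-1}$, and makes the marginal along $Uv$ agree with that of $N(0,K(y))$.

## 3 The Separation Oracle Setting

Consider a game in $\mathbb R^k$ lasting $T\ge3$ turns. At turn $t$ we announce a query $q_t$ and receive a *cut*, meaning a nonzero vector $a_t$ with $a_t^\top q_t\le0$. Our aim is to ensure that no unit vector satisfies all the cuts with an appreciable margin.

Set $\delta=1/(16\log T)$, $\mu=4\log T$ and $H_0=I$. Each earlier cut $a_j$ carries a weight $w_j$. Turn $t$ is as follows.

1. Announce $q_t=H_{t-1}^{-1}\sum_{j<t}w_ja_j$.
2. Receive $a_t$, and scale it by a positive number so that $a_t^\top H_{t-1}^{-1}a_t=\delta$.
3. For each $j<t$, compute $c_{jt}=a_j^\top H_{t-1}^{-1}a_t$ and multiply $w_j$ by $1+\mu c_{jt}$.
4. Set $w_t=1$ and $H_t=H_{t-1}+a_ta_t^\top$.

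By the Sherman-Morrison formula, a turn costs $O(k^2+kT)$ operations.

**Theorem 1** *Let $0<\rho\le1$. If a unit vector $u$ satisfies $a_t^\top u\ge\rho\|a_t\|$ for all $t\le T$, then*

$$T\le64\,k\,\log T\,\log(T/\rho). \tag{4}$$

**proof:** We first bound the total effect of later cuts on a fixed cut $a_j$. By the Sherman-Morrison formula,

$$a_j^\top H_j^{-1}a_j=\frac{\delta}{1+\delta},\qquad a_j^\top H_t^{-1}a_j=a_j^\top H_{t-1}^{-1}a_j-\frac{c_{jt}^2}{1+\delta}\quad(t>j).$$

These quantities are nonnegative, so $\sum_{t>j}c_{jt}^2\le\delta$. The Cauchy-Schwarz inequality gives $|c_{jt}|\le\delta$. Hence $|\mu c_{jt}|\le1/4$, and the weights stay positive.

Step 3 changes the sum of the weights by $\mu\,a_t^\top q_t\le0$, and step 4 adds one. Every final weight is therefore at most $T$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/4$,

$$\log T\ \ge\ \mu\sum_{t>j}c_{jt}-\mu^2\delta .$$

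Since $\mu^2\delta=\log T$, the numbers $x_j=1-\sum_{t>j}c_{jt}$ are all at least $1/2$.

Expanding $H_{t-1}$ in the identity $a_t=H_{t-1}(H_{t-1}^{-1}a_t)$ gives

$$a_t=H_{t-1}^{-1}a_t+\sum_{j<t}c_{jt}a_j .$$

Summing over $t$, we obtain

$$\sum_jx_ja_j=\sum_tH_{t-1}^{-1}a_t .$$

Because $H_{t-1}\succeq I$, each term on the right has norm at most $\sqrt\delta\le1/4$. Taking the inner product with $u$ yields $\sum_j\|a_j\|\le T/(2\rho)$. Thus $H_T\preceq(T/\rho)^2I$.

On the other hand, $\det H_T=(1+\delta)^T\ge e^{\delta T/2}$. So $\delta T/2\le2k\log(T/\rho)$, which is (4). $\square$

**Corollary 1** *Suppose a convex subset of the unit ball in $\mathbb R^m$ contains a ball of known radius $r$. A point of the set can be found deterministically with $\tilde O(m)$ calls to a separation oracle and $\tilde O(m^3)$ further operations. The dependence on $1/r$ is polylogarithmic.*

**proof:** Play the game with $k=m+1$, and write the query as $(\tau,x)$. If $\tau\le0$, answer $(1,0)$. Otherwise call the oracle at $y=x/\tau$. Either $y$ is in the set, or we obtain $g\ne0$ with $g^\top(z-y)\le0$ for all $z$ in the set. In the second case answer $a=(g^\top y,-g)$.

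Let $z_0$ be the center of the inner ball. Then $\sigma=a^\top(1,z_0)\ge r\|g\|$, and $\|a\|\le\sigma+2\|g\|\le3\sigma/r$. So the unit vector along $(1,z_0)$ has margin $\rho=r/5$ on every answer. Choose $T=\tilde O(m)$ violating (4). A point of the set must be found before the game ends. $\square$

## 4 Local Analysis

We now show how to obtain either a cut or a decrease in $\Psi$. Fix an integer $s\ge10^4\log(2n)$, and put

$$\beta=\frac1{50\sqrt s},\qquad \varphi=2\sqrt n\,e^{-s/10^4}.$$

The vectors $\xi,\xi_1,\dots,\xi_s$ below are independent standard Gaussians, drawn afresh at each use. The first two lemmas are standard, and we include their proofs for completeness.

**Lemma 1** *For symmetric $Y$, let $Z=\frac1s\sum_j\xi_j^\top Y\xi_j-\operatorname{tr}Y$. Then*

$$\Pr\bigl[\,|Z|>\|Y\|_F/30\,\bigr]\le\varphi,\qquad \Pr\Bigl[Z\le-\tfrac1{16}\sqrt{2/s}\,\|Y\|_F\Bigr]\ge\frac1{256}.$$

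**proof:** We may assume $Y$ is diagonal and $\|Y\|_F=1$. A standard normal scalar $\zeta$ satisfies

$$\log\mathbb Ee^{t(\zeta^2-1)}=\tfrac12h(1-2t)\le2t^2\qquad(|t|\le1/4).$$

So $\mathbb Ee^{\pm tsZ}\le e^{2st^2}$. Markov's inequality with $t=1/120$ bounds the first probability by $2e^{-s/7200}$.

The variable $V=Z/\sqrt{2/s}$ has mean zero and variance one. Since $\mathbb E(\zeta^2-1)^4=60$, independence gives $\mathbb EV^4\le15$. By Hölder's inequality $\mathbb E|V|\ge15^{-1/2}>1/4$. Therefore

$$\tfrac18\le\mathbb E\max(-V,0)\le\tfrac1{16}+\Pr[V\le-\tfrac1{16}]^{1/2}.\qquad\square$$

**Lemma 2** *Using $O(s)$ multiplications of a symmetric matrix $Y$ by vectors, each of the following can be found, except with probability $\varphi$:*

*(a) a number between $\|Y\|_F$ and $2\|Y\|_F$;*

*(b) a unit vector $v$ with $|v^\top Yv|\ge\|Y\|/2$.*

**proof:** For (a), take $(\frac2s\sum_j\|Y\xi_j\|^2)^{1/2}$ and apply lemma 1 to $Y^2$.

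For (b), assume $Y\ne0$ and let $u=Y^s\xi/\|Y^s\xi\|$. The ratios $\|Y^{j+1}\xi\|/\|Y^j\xi\|$ are nondecreasing in $j$. Hence

$$\|Yu\|^s\ge\|Y^s\xi\|/\|\xi\|\ge\|Y\|^s\,|e^\top\xi|/\|\xi\|,$$

where $e$ is a unit eigenvector whose eigenvalue has largest modulus. The probability that $|e^\top\xi|/\|\xi\|<2^{-s}$ is at most $\sqrt n\,2^{-s}$. Outside this event, the compression of $Y$ to the span of $u$ and $Yu$ has norm at least $\|Yu\|\ge\|Y\|/2$. Take an extreme eigenvector of this compression. $\square$

For the rest of the section, fix $y$ and $U$ with $\|W-I\|\le1/4$. For a direction $d\in\mathbb R^m$, define

$$D_d=U^\top A(d)U,\qquad |d|=\|D_d\|_F,\qquad E_d=W^{-1/2}D_dW^{-1/2}.$$

Then $\frac45|d|\le\|E_d\|_F\le\frac43|d|$. The gradient $g$ of $\Psi$ with respect to $y$ is given by

$$g^\top d=b^\top d-D_d\bullet(2W^{-1}-I).$$

We have $K(y+d)\succ0$ exactly when $I+E_d\succ0$, and $\det K(y+d)=\det K(y)\det(I+E_d)$. For such $d$, substitution gives

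$$\Psi(y+d,U)=\Psi(y,U)+g^\top d+2h(I+E_d), \tag{5}$$

$$-g^\top d=f(y)-f(y+d)+h(I+E_d)-(W-I)\bullet E_d. \tag{6}$$

To estimate $g$, let $M=2\sum_{j=0}^s(I-W)^j-I$. This matrix is within $4^{-s}$ of $2W^{-1}-I$ in norm, so its spectrum lies in $[1/2,2]$. A *gradient estimate* is the vector with entries

$$\hat g_i=b_i-\frac1s\sum_{j=1}^s(U\xi_j)^\top A_i\,(UM\xi_j).$$

The matrices $W$, $M$ and $D_d$ are only applied to vectors and are never formed. An estimate costs $O(s^2)$ products and $O(s^2(n^2+m))$ further operations.

**Lemma 3** *For each fixed $d$:*

*(a) $|\hat g^\top d-g^\top d|\le|d|/10$, except with probability $\varphi$;*

*(b) $\hat g^\top d\ge g^\top d+\beta|d|$ with probability at least $1/256$.*

**proof:** Let $Y=(D_dM+MD_d)/2$. Writing $Y$ in an eigenbasis of $M$ shows that $|d|/2\le\|Y\|_F\le2|d|$. With $Z$ as in lemma 1,

$$\hat g^\top d-g^\top d=-Z+D_d\bullet(2W^{-1}-I-M).$$

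The last term has modulus at most $4^{-s}\sqrt n\,|d|\le\beta|d|$. Both parts now follow from lemma 1, because $1/15+\beta<1/10$ and $\sqrt{2/s}/32>2\beta$. $\square$

Part (b) says that, unless $d$ is a good descent direction, a few trials will produce an estimate with $\hat g^\top d\ge0$. The next lemma handles good descent directions.

**Lemma 4** *Suppose $g^\top d\le-\beta|d|$ and $0<|d|\le\nu\le2|d|$. Then the move from $y$ to $y+\beta d/(8\nu)$ preserves $K\succ0$ and decreases $\Psi$ by at least $\beta^2/32$.*

**proof:** Let $d'=\beta d/(8\nu)$ and $\theta=|d'|\in[\beta/16,\beta/8]$. Then $\|E_{d'}\|_F\le4\theta/3<1/2$. By (5) and proposition 1(b), the change in $\Psi$ is at most $-\beta\theta+4\theta^2\le-\beta\theta/2$. $\square$

An estimate based on so few samples is a poor approximation to the vector $g$. Nevertheless, it has the correct sign in the direction of any fixed point that is sufficiently better than $y$, however distant that point may be.

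**Lemma 5** *Fix $z$ with $K(z)\succ0$ and $f(y)-f(z)\ge1+2\|W-I\|_F^2$. Then $\hat g^\top(z-y)<0$, except with probability $\varphi$.*

**proof:** Put $d=z-y$ and $\ell=h(I+E_d)$. Apply proposition 1(a) to $I+E_d$ and $I-2(W-I)$, and then use proposition 1(b). This gives

$$(W-I)\bullet E_d\le\ell/2+2\|W-I\|_F^2 .$$

By (6), $-g^\top d\ge1+\ell/2$. By proposition 1(c),

$$|d|\le\tfrac54(2\ell+1)\le5(1+\ell/2).$$

The error allowed by lemma 3(a) is therefore at most half of $-g^\top d$. $\square$

## 5 Global Analysis

**Theorem 2** *Suppose $\|A_i\|\le1$ for all $i$, and $f$ has a minimizer with $\|y^*\|\le R$ and $\|K(y^*)^{-1}\|\le R$. Given $R\ge1$, $\Delta\ge3$ and a point with gap at most $\Delta$, one can find a point with gap at most $3$, with probability $1-p$, using*

$$\tilde O(m+n+\Delta)\ \text{products and}\ \ \tilde O\bigl((m+n+\Delta)(m+n)^2\bigr)\ \text{further operations.}$$

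*If the matrices are given explicitly, with $\mathrm{nnz}$ nonzero entries in all, the products can be replaced by $\tilde O(m\cdot\mathrm{nnz})$ additional operations.*

**proof:** Put $\rho=1/(10mnR^3)$. Choose $T=\tilde O(m)$ violating (4) for $k=m+1$.

*The algorithm.* It runs in $\lceil31\log\Delta\rceil$ stages. A stage begins with a Cholesky factorization of $K(y)$, which provides $U$ with $W=I$. It starts a new game of section 3 in $\mathbb R^{m+1}$, and repeats the following round.

1. *Deflation-inflation.* Apply lemma 2(b) to $W-I$. If $|v^\top Wv-1|\ge1/8$, perform (3) and begin a new round.
2. *Sampling.* Let $(\tau,x)$ be the current query, and put $d=x-\tau y$. Draw $s$ independent gradient estimates.
3. *Cut.* If one of them has $\hat g^\top d\ge0$, answer the query with $a=(\hat g^\top y,-\hat g)$. Record $y$ together with an estimate of $\|W-I\|_F$ from lemma 2(a).
4. *Move.* Otherwise, obtain an estimate $\nu$ of $|d|$ from lemma 2(a), and replace $y$ by $y+\beta d/(8\nu)$.

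The answer in step 3 satisfies $a^\top(\tau,x)=-\hat g^\top d\le0$, as the game requires. The stage ends after $T$ cuts, or as soon as step 3 selects $\hat g=0$. It compares the final point with the recorded point having the largest estimate, and returns whichever has the smaller value of $f$.

Set $r=1/(2nR)$, and call the $2m$ points $y^*\pm re_i$ *test points*. They are used only in the analysis. We have $\nabla f(y^*)=0$ and

$$r\,\|K(y^*)^{-1/2}A_iK(y^*)^{-1/2}\|_F\le1/2 .$$

So by proposition 1(b), each test point is feasible and has gap at most $1/4$.

*Failures.* Say that a round fails if any of the following happens:

- a use of lemma 2 fails;
- step 4 is reached although $g^\top d>-\beta|d|$;
- for some estimate and some test point, the hypothesis of lemma 5 holds and its conclusion does not.

If step 1 does not fail, then $\|W-I\|\le1/4$ whenever step 2 is reached, so section 4 applies. By lemma 3(b), the second event then has probability at most $(255/256)^s\le\varphi$. Given that no earlier round failed, a round therefore fails with probability at most $(2ms+3)\varphi$. Assume for now that no round fails.

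*The number of rounds.* If $|d|=0$, then $A(d)=0$, and $b^\top d=0$ because $f$ is bounded below. In that case $\hat g^\top d=0$, and step 3 is taken. Every move thus satisfies the hypotheses of lemma 4.

Let $G$ be the gap at the start of a stage. Then $\Psi-f(y^*)$ starts at $G$, never increases, and always bounds the current gap from above. In particular $G\le\Delta$ in every stage. By proposition 2 and lemma 4, a stage has at most

$$T+144\Delta+32\Delta/\beta^2=O(T+s\Delta)$$

rounds.

*Progress in a stage.* We claim that at some execution of step 3,

$$\operatorname{gap}(y)<2+2\|W-I\|_F^2 . \tag{7}$$

Suppose not. Then lemma 5 gives $\hat g^\top(z-y)<0$ for every selected estimate and every test point $z$. In particular $\hat g\neq0$, so the game lasts $T$ turns. For each cut, the number

$$\sigma=a^\top(1,y^*)=\hat g^\top(y-y^*)$$

exceeds $r|\hat g_i|$ for all $i$. Hence $\|\hat g\|\le2mnR\sigma$, and

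$$\|a\|\le\sigma+2R\|\hat g\|\le5mnR^2\sigma .$$

Since $\|(1,y^*)\|\le2R$, the unit vector along $(1,y^*)$ has margin $\rho$ on every cut. This contradicts theorem 1 and proves the claim.

Let $e$ be the value of $\|W-I\|_F^2$ at a time when (7) holds. Whenever $\|W-I\|\le1/4$, proposition 1(b) gives

$$\tfrac25\|W-I\|_F^2\le h(W)\le\|W-I\|_F^2 .$$

At the time of (7), then, $\Psi-f(y^*)\le2+3e$. So the final point of the stage has gap at most $2+3e$.

At the recorded point with the largest estimate, $\|W-I\|_F^2\ge e/4$, and so $h(W)\ge e/10$. That point has gap at most $G-e/10$. The gap $G'$ of the returned point therefore satisfies

$$G'-2\le\min\{3e,\ G-2-e/10\}\le\tfrac{30}{31}(G-2).$$

After all the stages, the gap is at most $3$.

*Cost and probability.* Abort if a stage exceeds its bound on rounds, or if an operation is undefined. There are $O((T+s\Delta)\log\Delta)$ rounds in all, so some $s=O(\log(nT\Delta/p))$ makes the total failure probability at most $p$.

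A round uses $\tilde O(1)$ products and $\tilde O((m+n)^2)$ operations. Forming and factoring $K$ at the beginning and end of a stage takes $O(n)$ products and $O(n^3)$ operations.

For explicit input, store $K(y)$ and $Q=\tau C+A(x)$ as dense matrices. Then $A(d)=Q-\tau K(y)$, and this matrix suffices to evaluate $\hat g^\top d$ and to make a move. The individual $A_i$ are needed only to form a selected estimate and the next $Q$. They are thus read $\tilde O(1)$ times per cut. $\square$

To treat a linear objective, replace $b$ by $\eta b$ and increase $\eta$. Write $f_\eta$, $y_\eta$ and $\operatorname{gap}_\eta$ for the resulting function, minimizer and gap, and put $X_\eta=K(y_\eta)^{-1}$. Theorem 2 absorbs a gap of order $n$ at no extra cost, so we can afford to double $\eta$ each time.

**Lemma 6** *Suppose $f_\eta$ and $f_{2\eta}$ have minimizers. If $\operatorname{gap}_\eta(y)\le3$, then $X_\eta\bullet K(y)\le2n+6$ and $\operatorname{gap}_{2\eta}(y)\le2n+9$.*

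**proof:** We have $h(X_\eta K(y))\le3$, so the first claim follows from proposition 1(c). By (2),

$$\operatorname{gap}_{2\eta}(y)\le h(2X_\eta K(y))=h(X_\eta K(y))+X_\eta\bullet K(y)-n\log2.\qquad\square$$

Prescribing the marginal on a subspace of dimension $k$, as in [12], amounts to $k(k+1)/2$ rank-one constraints. The next theorem applies to such programs.

**Theorem 3** *Let $A_1,\dots,A_m$ be linearly independent, and given as linear combinations of $N$ rank-one matrices $u_ju_j^\top$. Call $P\succeq0$ feasible if $A_i\bullet P=b_i$ for all $i$. Suppose we know $R\ge2$ such that $C$ and some (unknown) feasible matrix $\hat P$ have their eigenvalues in $[1/R,R]$.*

*For $0<\epsilon<1$, a feasible $P\succ0$ that minimizes $C\bullet P$ to within $\epsilon$ can be found in $\tilde O((N+n)^3)$ classical operations, with probability $1-p$. The same holds for the objective $C\bullet P-\log\det P$.*

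**proof:** Note that $m\le N$. In $O((N+n)^3)$ operations we can replace the constraints by equivalent ones whose matrices are orthonormal under $\bullet$. Then $\|A_i\|\le1$ and $\|y\|=\|K(y)-C\|_F$. A product costs $O((N+n)^2)$.

By (1), $f_\eta(y)$ differs from $h(\eta\hat PK(y))$ by a constant, so it has a minimizer. The matrix $X_\eta-\eta\hat P$ is orthogonal to every $A_i$, and hence to $K(y_\eta)-C$. For $\eta\ge R^{-2}$ this gives

$$X_\eta\bullet C+\eta\,\hat P\bullet K(y_\eta)=n+\eta\,\hat P\bullet C\le2\eta nR^2 .$$

Thus $\|X_\eta\|\le2\eta nR^3$ and $\operatorname{tr}K(y_\eta)\le2nR^3$, so $\|y_\eta\|\le3nR^3$. These are the bounds that theorem 2 requires.

We may assume $R$ is a power of two. Start with $y=0$ and $\eta=R^{-2}$. The eigenvalues of $\eta\hat PC$ lie in $[R^{-4},1]$, so by (2) the gap is at most $4n\log R$. Now alternate theorem 2 with doublings of $\eta$. By lemma 6, every call has $\Delta=\tilde O(n)$. Stop after the first call with $\eta\ge2n/\epsilon$ for the first objective, or after the call with $\eta=1$ for the second. Divide the failure probability among these logarithmically many calls.

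It remains to recover $P$. The function $f_\eta$ is self-concordant. From a point with gap at most $3$, the damped Newton method reaches Newton decrement $\gamma\le1/4$ in $O(1+\log\log(1/\gamma))$ steps [2, section 9.6]. The Hessian is obtained from the numbers $(u_j^\top K^{-1}u_l)^2$, so a step costs $O((N+n)^3)$. Take $\gamma=\epsilon/4$.

Let $d$ be the Newton direction at the last point, and set

$$E=K^{-1/2}A(d)K^{-1/2},\qquad X=K^{-1}-K^{-1}A(d)K^{-1}.$$

The decrement is $\|E\|_F$, so $X\succ0$. The Newton equations say that $A_i\bullet X=\eta b_i$. Hence $P=X/\eta$ is feasible. For every feasible $P'$,

$$C\bullet(P-P')=K\bullet(P-P')\le\operatorname{tr}(I-E)/\eta\le2n/\eta .$$

This settles the first objective. For the second, (1) bounds the error by $h(XK)=h(I-E)\le\gamma^2$. $\square$

**Corollary 2** *Each of the following can be done with probability $1-p$.*

*(a) For symmetric $C_0$ with $\|C_0\|\le1$, minimize $C_0\bullet P$ to within $\epsilon$ over $P\succeq0$ with unit diagonal, in $\tilde O(n^3)$ classical operations. In particular, the MAX CUT relaxation with nonnegative weights is solved to relative error $\epsilon$ at this cost.*

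*(b) Given $m$ entries of a symmetric matrix, including a unit diagonal, and $\lambda>0$ such that some completion is $\succeq\lambda I$, find a positive definite completion whose determinant is at least $e^{-\epsilon}$ times the maximum, in $\tilde O(m^3)$ classical operations.*

**proof:** For (a), take $C=C_0+2I$, $\hat P=I$ and $N=n$. If $C_0$ is the weighted adjacency matrix scaled to norm one, the relaxed cut weight is $(\mathbf 1^\top C_0\mathbf 1-C_0\bullet P)/4$. Its maximum is at least $\mathbf 1^\top C_0\mathbf 1/4\ge1/4$, so the relative error is at most $\epsilon$.

For (b), use the second objective with $C=I$, $N\le2m$ and $R=\max(2,n,1/\lambda)$. The term $C\bullet P$ is constant. $\square$

Finally we remove all structural assumptions on the constraint matrices.

**Theorem 4** *Let $C,A_1,\dots,A_m$ be symmetric matrices of order $n$ and norm at most one. With probability $1-p$, one can minimize $\lambda_{\max}(C+A(y))$ over $y\in[-1,1]^m$ to within $\epsilon$, using $\tilde O(m+n)$ products and $\tilde O((m+n)^3)$ further classical operations. For explicit input the total cost is $\tilde O((m+n)^3+m\cdot\mathrm{nnz})$.*

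**proof:** Use the variables $(t,y)$, the linear term $\eta t$, and the block diagonal matrix

$$K(t,y)=(tI-C-A(y))\oplus\operatorname{Diag}(\mathbf 1-y)\oplus\operatorname{Diag}(\mathbf 1+y)$$

of order $k=n+2m$. Its coefficient matrices have norm at most one, and a product with them requires one product with the original data. The function $f_\eta$ has compact sublevel sets, and its minimizer $(t_\eta,y_\eta)$ satisfies

$$X_\eta\bullet K(t,y)=k+\eta(t-t_\eta)\qquad\text{for all }(t,y). \tag{8}$$

Since $K(2,0)\succeq I$, we have $0<\operatorname{tr}X_\eta\le k+\eta(2-t_\eta)$. Also $t_\eta\ge-(m+1)$. For $\eta\ge1$ it follows that $|t_\eta|\le k+2$, and that theorem 2 applies with $R=3\eta k$. Moreover $\|K(t_1,y_1)\|\le3k$, so the point $(2,0)$ has gap $O(k\log k)$ at $\eta=1$.

Alternate theorem 2 with doublings, ending with a call at $\eta\ge(2k+6)/\epsilon$. By lemma 6, the left side of (8) is at most $2k+6$ at the final point. It is nonnegative at a point with $K\succeq0$ and least possible $t$. Subtracting shows that the final $t$ is within $\epsilon$ of the optimum, and $\lambda_{\max}(C+A(y))<t$. $\square$

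## 6 Concluding Remarks

Braverman, Hazan, Simchowitz and Woodworth [3] show that, for a suitable constant $c>0$, estimating the largest eigenvalue of a symmetric matrix of norm at most one to within $c/n^2$, with small constant failure probability, requires $\Omega(n)$ adaptive matrix-vector products. This is the case $A_i=0$ of theorem 4. So for $m\le n$ and at this accuracy, optimizing an eigenvalue over $m$ parameters takes the same number of products, up to logarithms, as computing one eigenvalue.

The cubic term in corollary 2(a) also has a natural obstacle. For symmetric $B$, take the cost matrix

$$\begin{pmatrix}B&-B\\-B&B\end{pmatrix}.$$

If $B\succeq0$, the minimum over $P\succeq0$ with unit diagonal is zero. If $x$ is a unit vector with $x^\top Bx<0$, the Gram matrix of the vectors $(\sqrt{1-x_i^2},\pm x_i)$ has cost $4x^\top Bx$. A subcubic algorithm would therefore give a subcubic approximate definiteness test for dense matrices, and we know of none that avoids fast matrix multiplication.

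We have not optimized constants or logarithmic factors, and we have not analyzed finite precision. It would be interesting to know whether the Gaussian samples can be removed at the same cubic cost. Another question is whether the sign property of lemma 5 leads to similar algorithms for other exponential families.
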